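# The Value of Data in Ambiguous Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A chance constrained program (CCP) with a likelihood ratio ambiguity set around a known nominal distribution is a pure CCP with a rescaled confidence level. In practice the nominal distribution is fitted to data. We assume that the true distribution has a density and lies in the ambiguity set of one of $M$ candidates, and we ask which level a fitted distribution can support for all loss functions at once. For every finite family of candidates and every ambiguity set defined by bands and $\phi$-divergences, we determine the supremum of this level over all estimators and all sample sizes, provided the error probability $\delta$ is below $1/M$. We then show that a small sample nearly exhausts the value of data. For any $c\in(0,1)$, a level that can be supported with arbitrarily many observations and a margin $\epsilon$ in Hellinger distance can be supported without the margin, up to the factor $(1-c)(1-\delta)$, with $2\log(M/\delta)/(c\epsilon^2)$ observations. For probability minimization, we show that each finite family attains its own best approximation factor in variation distance, up to an additive $\epsilon$, with $O(\epsilon^{-2}\log(M/\delta))$ observations. The estimators come from a minimax argument, and we do not give an efficient algorithm for them.

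## 1 Introduction

Probabilistic programs judge a decision $x\in X$ by the chance that a random loss $H(x,\xi)$ is positive. The two basic models are the probability minimization problem (PM)

$$\underset{x\in X}{\text{minimize}}\ \ \Pr_{\sim P}\{H(x,\xi)>0\}\tag{1}$$

and the chance constrained program (CCP)

$$\underset{x\in X}{\text{minimize}}\ \ h(x)\qquad\text{subject to}\ \ \Pr_{\sim P}\{H(x,\xi)>0\}\le\beta .\tag{2}$$

As in Hu, Hong and So (2013), we call $\beta\in(0,1)$ the confidence level. Those authors let $P$ range over an ambiguity set defined by constraints on its likelihood ratio (LR) with respect to a nominal distribution. They proved that the ambiguous PM is solved by the nominal PM, and that the ambiguous CCP is the nominal CCP at a smaller level. Jiang and Guan (2016) obtained the second reduction for $\phi$-divergences. Neither reduction needs any structure in $H$.

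Both reductions take the nominal distribution as given. Hu, Hong and So explained how to specify the ambiguity set from data for a discrete distribution, and they left the continuous case open. Some prior knowledge is indispensable there, since no estimator converges in variation distance for all distributions (Devroye and Györfi 1990). We express this knowledge in their own terms. The decision maker has candidates $P_1,\dots,P_M$, and the true density lies in the ambiguity set of at least one of them. The candidates may form a fine grid in a parametric model or a net in a class of smooth densities, so $M$ may be very large. She observes a sample, fits a density $\hat Q$, and solves a pure probabilistic program under $\hat Q$.

Two questions arise. Which rescaled level can she safely use, if she has the best estimator and as many observations as she likes? And how many observations does she really need? We study both questions for each family of candidates separately, requiring safety for all loss functions simultaneously.

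Our first result is an exact formula. If the error probability $\delta$ is below $1/M$, the best level is the optimal value of an explicit functional optimization problem in which no data appear (Theorem 2). For $M=1$ it is the level of Hu, Hong and So, which therefore cannot be raised by any amount of data. For $M>1$ it is unchanged under Kullback–Leibler (KL) ambiguity, whereas under band ambiguity it can fall by a factor of order $M$. We also find the best limiting level, at each true distribution, when the level itself is chosen from the data (Theorem 3).

Our second result is that the value of data saturates. If some estimator, with any sample size, supports a level with a margin $\epsilon$ in Hellinger distance, then $2\log(M/\delta)/(c\epsilon^2)$ observations support the fraction $(1-c)(1-\delta)$ of that level without the margin (Corollary 1). This number does not involve the dimension of $\xi$ or $x$, the size of the ambiguity set, or the level being supported. The order $\epsilon^{-2}\log(M/\delta)$ in the underlying finite-sample bound cannot be improved (Proposition 1). For the PM we prove an analogous statement in variation distance, with only an additive error (Theorem 1).

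The closest work on CCPs is that of Lam and Li (2020), who sought the distribution from which the fewest scenarios need to be simulated. They showed that the center of a single divergence ball is optimal, and they gave search procedures for parametric sets. Van Parys et al. (2021) proved an optimality theorem for relative entropy balls around the empirical distribution. In continuous spaces their theory concerns continuous costs, and it does not cover arbitrary events.

The closest work in statistics is on hypothesis selection, where one seeks $\hat Q$ whose variation distance to the truth is within a factor of that of the best candidate. Yatracos (1985) obtained the factor 3. Bousquet et al. (2019, 2021) obtained the factor 2, which is optimal for the worst family (Chan et al. 2014). Kale et al. (2026) and Aamand et al. (2026b) recently attained the factor 2 efficiently with $O(\epsilon^{-2}\log(M/\delta))$ observations. Chen et al. (2025) bounded the tail of the LR between the truth and a fitted model. These guarantees are the same for all families of a given size. Theorem 1 replaces the factor 2 by the best factor of the family at hand, with the same order of observations.

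Our proofs combine several known ideas. The weak continuity of procedures with a finite sample goes back to Le Cam and Schwartz (1960). Rapidly oscillating densities drive the lower bounds of Chan et al. (2014) and Aamand et al. (2026a). The objective of our optimization problem is a form of the intersection number of Kelley (1959). We use the chain rule as Yang and Barron (1999) do, and we condition on a failure event as Marton (1986) does. What is new is that the lower and upper bounds produced by these ideas meet, family by family.

Section 2 develops the main results for the PM and the CCP. Section 3 evaluates them for particular ambiguity sets, and Section 4 concludes. The more technical proofs are in the Appendix.

## 2 Data-Driven Ambiguous Probabilistic Programs

Let $\Xi\subset\Re^k$ be a Borel set of positive Lebesgue measure, and let $\mathbb D$ be the set of probability densities on $\Xi$. We identify a distribution $P$ with its density $p$. Integrals are Lebesgue integrals, and $\|\cdot\|_\infty$ is the essential supremum. We write

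$$d_V(P,Q)=\tfrac12\int|p-q|,\qquad d_H(P,Q)=\|\sqrt p-\sqrt q\|_2,$$

and recall that $d_V\le d_H$ and $d_H^2\le \mathrm{KL}$.

A divergence function is a closed convex function $\phi:[0,\infty)\to[0,\infty]$ with $\phi(1)=0$. Let $\phi'(\infty)=\lim_{t\to\infty}\phi(t)/t$. Put $\Phi(u,v)=v\phi(u/v)$ for $v>0$ and $\Phi(u,0)=u\phi'(\infty)$, with $0\cdot\infty=0$. The function $\Phi$ is lower semicontinuous, convex and positively homogeneous, and hence subadditive. With $D_\phi(P\|Q)=\int\Phi(p,q)$, the ambiguity sets of the candidates $P_1,\dots,P_M\in\mathbb D$ are

$$\mathbb P_j=\{P\in\mathbb D:\ D_{\phi_i}(P\|P_j)\le\eta_i,\ i=1,\dots,m\},\qquad \mathbb P=\bigcup_{j=1}^M\mathbb P_j,$$

where $0\le\eta_i<\infty$. A band $a\le p/p_j\le b$ is the case in which $\phi$ is zero on $[a,b]$ and infinite elsewhere. We let $\mathbb P^\epsilon$ be the set of densities at Hellinger distance at most $\epsilon$ from some member of $\mathbb P$.

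A *rule* with $n$ observations maps a sample $z\in\Xi^n$ to a distribution $\hat Q\in\mathbb D$ whose density $\hat q(z,\cdot)$ is jointly measurable. Under $P$ the sample has law $P^n$. Throughout, $\delta\in(0,1)$ and

$$\Delta_n=\frac{2\log(M/\delta)}{n}.$$

We use the following form of Lyapunov's theorem (Dvoretzky et al. 1951).

**(L)** If $0\le s\le1$ is measurable and $v_1,\dots,v_r$ are integrable, then some Borel set $A$ satisfies $\int_Av_l=\int sv_l$ for all $l$.

### 2.1 Failure Events That Data Cannot See

A failure event may be spread so finely that no sample resolves it. We describe such an event by a *split*, that is, a triple $(f,g,s)$ of functions with

$$f\in\mathbb D,\qquad 0\le g\le f,\qquad 0\le s\le1.$$

Here $f$ is the density that the data reveal, $s$ is the fraction of the local volume occupied by the event, and $g$ is the part of $f$ carried by the event. The divergence of a split from candidate $j$ is

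$$D^j_\phi(f,g,s)=\int\Big[\Phi(g,sp_j)+\Phi\big(f-g,(1-s)p_j\big)\Big].$$

It is convex in $(f,g,s)$. Homogeneity and subadditivity give

$$D^j_\phi(f,sf,s)=D_\phi(F\|P_j)\le D^j_\phi(f,g,s).\tag{3}$$

We call a split *regular* if $s$ is bounded away from 0 and 1. Any split becomes regular when it is replaced by

$$(1-\tau)(f,g,s)+\tau(f,\beta f,\beta),\qquad 0<\tau<1.\tag{4}$$

By (3) and convexity, this replacement increases no divergence. It changes $s$ and $\int g$ by at most $\tau$, and it preserves the inequality $\int g\ge\beta$.

The first lemma says that a regular split is imitated by genuine events and distributions, whatever the sample size.

**Lemma 1.** *Let $(f,g,s)$ be a regular split and let $F'\in\mathbb D$. Fix $j$ and finitely many divergence functions $\phi$ with $D^j_\phi(f,g,s)<\infty$. There are Borel sets $A_\nu$ and distributions $P^{(\nu)},\tilde P^{(\nu)}\in\mathbb D$, $\nu=1,2,\dots$, such that*

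$$P^{(\nu)}(A_\nu)=\int g,\qquad D_\phi(P^{(\nu)}\|P_j)=D^j_\phi(f,g,s),\qquad d_H(P^{(\nu)},\tilde P^{(\nu)})=d_H(F,F').$$

*Moreover, let $\hat Q$ be any rule and $\hat\beta$ any real statistic, with any sample size. The law of $(\hat Q(A_\nu),\hat\beta)$ under sampling from $\tilde P^{(\nu)}$ converges weakly to the law of $(\int s\hat q,\hat\beta)$ under sampling from $F'$.*

The next two lemmas produce rules. We treat two cases together, $(\gamma,\beta')=(0,\beta)$ for the CCP and $(\gamma,\beta')=(1,0)$ for the PM. A *test* for $P$ is a function $\alpha:\Xi\to[0,1]$ with $\int\alpha p\ge\beta'$. Let

$$U(P,Q)=\min\Big\{\int\alpha(q-\gamma p):\ \alpha\text{ is a test for }P\Big\}.$$

In the second case $U=-d_V$.

Let $\mathcal I$ be a set of pairs $(j,P)$. A *challenge* consists of a random index $\theta$ with finitely many values and, for each value, the following objects:

- a pair $(j_\theta,P_\theta)\in\mathcal I$;
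- a law $R_\theta$ on $\Xi^n$ with $\mathrm{KL}(R_\theta\|P_\theta^n)\le\log(1/\delta)$;
- a jointly measurable family of tests $\alpha_\theta(z,\cdot)$ for $P_\theta$.

Given $\theta$, we draw $Z=(Z_1,\dots,Z_n)$ from $R_\theta$. We write $J=j_\theta$, $p=p_\theta$ and $\alpha=\alpha_\theta(Z,\cdot)$.

**Lemma 2.** *Let $n\ge0$ and let $y$ be a real function on $\mathcal I$. Suppose that every challenge satisfies*

$$\mathrm E\,\big\|\mathrm E[\alpha\mid Z]\big\|_\infty\ \ge\ \mathrm E\Big[\gamma\int\alpha p+y(J,P_\theta)\Big].\tag{5}$$

*Then some rule with $n$ observations satisfies $P^n\{U(P,\hat Q)<y(j,P)\}<\delta$ for all $(j,P)\in\mathcal I$.*

To verify (5), we stop the challenge before observation $t$. Let $Z_{<t}=(Z_1,\dots,Z_{t-1})$, let $f$ be the conditional density of $Z_t$ given $Z_{<t}$, and set

$$w_j=\Pr\{J=j\mid Z_{<t}\},\qquad (f_j,g_j,s_j)=\mathrm E\big[(p,\alpha p,\alpha)\mid J=j,\ Z_{<t}\big].\tag{6}$$

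Here and below, indices with $w_j=0$ are ignored.

**Lemma 3.** *Let $n\ge1$. For every $t\le n$, the triples in (6) are splits, and*

$$D^j_\phi(f_j,g_j,s_j)\le \mathrm E\big[D_\phi(P_\theta\|P_j)\mid J=j,Z_{<t}\big],\qquad \mathrm E\,\big\|\mathrm E[\alpha\mid Z]\big\|_\infty\ge \mathrm E\,\Big\|\sum_jw_js_j\Big\|_\infty.$$

*For some $t\le n$, we also have $\mathrm E\sum_jw_jd_H^2(f_j,f)\le\Delta_n$.*

*Proof.* The first inequality follows from Jensen's inequality and the equality in (3). The second follows from Jensen's inequality, because $\sum_jw_js_j=\mathrm E[\alpha\mid Z_{<t}]$.

For the last assertion, we display the dependence on $t$ and let $r_{j,t}$ be the density of $Z_t$ given $J=j$ and $Z_{<t}$. The chain rule for mutual information gives

$$\sum_t\mathrm E\,\mathrm{KL}(r_{J,t}\|f_t)=I(J;Z)\le\log M.$$

The density $r_{j,t}$ is an average of the conditional densities of $Z_t$ under the laws $R_\theta$, and $f_{j,t}$ is the average of the densities $p_\theta$ with the same weights. Joint convexity of KL and the chain rule therefore give

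$$\sum_t\mathrm E\,\mathrm{KL}(r_{J,t}\|f_{J,t})\le \mathrm E\,\mathrm{KL}(R_\theta\|P_\theta^n)\le\log(1/\delta).$$

Since $d_H^2\le\mathrm{KL}$, the triangle inequality yields $\sum_t\mathrm E\,d_H^2(f_{J,t},f_t)\le2\log(M/\delta)$. We take the smallest of the $n$ terms. □

Lemma 1 shows that splits with a common density $f$ constrain every rule. Lemma 3 shows that any challenge yields splits whose densities nearly agree. This is why the bounds below meet.

### 2.2 Ambiguous Probability Minimization

If $\hat x$ solves Problem (1) under $\hat Q$, its true failure probability exceeds the true optimum by at most $2d_V(P,\hat Q)$, whatever $H$ is. We therefore compare $d_V(P,\hat Q)$ with the misspecification

$$d(P)=\min_jd_V(P,P_j).$$

Let $D^j_V$ denote $D^j_\phi$ for $\phi(t)=|t-1|/2$. For $\kappa\ge0$, define

$$V(\kappa)=\sup\Big\{\sum_jw_j\Big[\int g_j-\kappa D^j_V(f,g_j,s_j)\Big]-\Big\|\sum_jw_js_j\Big\|_\infty\Big\},\tag{7}$$

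where $w$ ranges over probability vectors and $(f,g_j,s_j)$ over splits with a common density $f$.

**Theorem 1.** *Let $P_1,\dots,P_M\in\mathbb D$ and $\kappa\ge0$.*

*(i) Every rule, with any number of observations, satisfies*

$$\sup_{P\in\mathbb D}\big\{\mathrm E_P\,d_V(P,\hat Q)-\kappa d(P)\big\}\ge V(\kappa).$$

*(ii) For every $n\ge1$ and $\delta$, there is a rule with $n$ observations such that, for each $P\in\mathbb D$, with probability at least $1-\delta$,*

$$d_V(P,\hat Q)\le\kappa d(P)+V(\kappa)+\kappa\sqrt{\Delta_n}.$$

*Proof.* (i) Let $v$ be the supremum in the statement. By (4), it suffices to consider regular splits in (7). Apply Lemma 1 to $(f,g_j,s_j)$ with $F'=F$, so that $\tilde P^{(\nu)}=P^{(\nu)}$. Then

$$v\ge P^{(\nu)}(A_\nu)-\mathrm E_{P^{(\nu)}}\hat Q(A_\nu)-\kappa d_V(P^{(\nu)},P_j)\ \longrightarrow\ \int g_j-\mathrm E_F\int s_j\hat q-\kappa D_V^j(f,g_j,s_j).$$

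We average with the weights $w_j$ and use $\int(\sum_jw_js_j)\hat q\le\|\sum_jw_js_j\|_\infty$.

(ii) Let $\mathcal I$ contain all pairs, and put $y(j,P)=-\kappa d_V(P,P_j)-V(\kappa)-\kappa\sqrt{\Delta_n}$. Consider a challenge with $(\gamma,\beta')=(1,0)$, and choose $t$ as in Lemma 3. We move each split to the common density $f$ by setting

$$\tilde g_j=g_j\min\{1,f/f_j\}+\lambda_j(f-f_j)^+,$$

where the first term is zero if $f_j=0$. The first term removes mass at most $\int(f_j-f)^+=\int(f-f_j)^+$ from $g_j$. Hence we can choose $\lambda_j\in[0,1]$ so that $\int\tilde g_j=\int g_j$. We have $0\le\tilde g_j\le f$ and

$$|\tilde g_j-g_j|+|(f-\tilde g_j)-(f_j-g_j)|=|f-f_j|.$$

Applying (7) to the splits $(f,\tilde g_j,s_j)$ thus gives

$$\Big\|\sum_jw_js_j\Big\|_\infty\ge\sum_jw_j\Big[\int g_j-\kappa D_V^j(f_j,g_j,s_j)-\kappa d_V(f_j,f)\Big]-V(\kappa).$$

We take expectations. Lemma 3, the inequality $d_V\le d_H$ and the Cauchy–Schwarz inequality give (5). The conclusion follows from Lemma 2, with $j$ the candidate nearest to $P$. □

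The function $V$ is nonincreasing and lower semicontinuous, and the split $(p_1,0,0)$ shows that $V\ge0$. Moreover $V(2)=0$. Indeed, $\|\sum_jw_js_j\|_\infty\ge\sum_jw_j\int s_jf$, and the identity

$$g-sf=(1-s)(g-sp_j)-s\big[(f-g)-(1-s)p_j\big]$$

shows that $\int(g-sf)\le2D^j_V(f,g,s)$. Consequently

$$\kappa^*=\min\{\kappa\ge0:V(\kappa)=0\}$$

exists and is at most 2. By Theorem 1, no factor below $\kappa^*$ can be attained with uniformly vanishing additive error, however large the sample. The factor $\kappa^*$ itself is attained with additive error $\epsilon$ once $n\ge8\epsilon^{-2}\log(M/\delta)$.

### 2.3 Ambiguous Chance Constrained Program

The pure CCP under $Q$ at level $\bar\beta$ is a safe replacement for Problem (2), for every loss function, exactly when

$$Q(A)\le\bar\beta\ \Longrightarrow\ P(A)\le\beta\qquad\text{for all Borel sets }A.\tag{8}$$

Define

$$T_\beta(P,Q)=\min\Big\{\int\alpha q:\ 0\le\alpha\le1,\ \int\alpha p\ge\beta\Big\},$$

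which is $U(P,Q)$ in the case $(\gamma,\beta')=(0,\beta)$. For $\bar\beta>0$, condition (8) is equivalent to $T_\beta(P,Q)\ge\bar\beta$. In one direction, a set violating (8) gives the test $\beta1_A/P(A)$, whose integral under $Q$ is below $\bar\beta$. In the other, a test with $\int\alpha q<\bar\beta$ can be mixed slightly with the constant 1 and then turned into a violating set by (L).

We say that a rule *supports* the level $\bar\beta$ for $(\mathbb C,\beta,\delta)$, where $\mathbb C\subset\mathbb D$, if

$$P^n\{T_\beta(P,\hat Q)\ge\bar\beta\}\ge1-\delta\qquad\text{for all }P\in\mathbb C.\tag{9}$$

Let $\mathbb K_j$ be the convex set of splits with $\int g\ge\beta$ and $D^j_{\phi_i}(f,g,s)\le\eta_i$ for all $i$. For $\epsilon\ge0$, let $B_\epsilon$ be the infimum in the problem

$$\begin{array}{ll}\text{minimize}&\big\|\sum_jw_js_j\big\|_\infty\\[2pt] \text{subject to}& w\ge0,\quad\sum_jw_j=1,\quad f\in\mathbb D,\\[2pt] &(f_j,g_j,s_j)\in\mathbb K_j\ \text{ and }\ d_H(f_j,f)\le\epsilon\quad\text{whenever }w_j>0.\end{array}\tag{10}$$

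For fixed $w$ this is a convex problem. For $F\in\mathbb P$, let $B(F)$ be the infimum when $\epsilon=0$ and $f$ is fixed as the density of $F$. By (3), $B_0=\inf_{F\in\mathbb P}B(F)$. We need the following closure property.

**Lemma 4.** *For $\nu=1,2,\dots$, let $w^\nu$ be a probability vector and let $(f_j^\nu,g_j^\nu,s_j^\nu)\in\mathbb K_j$ for $j$ in its support. Suppose that $\|\sum_jw_j^\nu s_j^\nu\|_\infty\to v$. The maxima below are over that support.*

*(a) If $\max_{i,j}\|f_i^\nu-f_j^\nu\|_1\to0$, then $B_0\le v$.*

*(b) If $F\in\mathbb P$ and $\max_j|F_j^\nu(E)-F(E)|\to0$ for every $E$ in an algebra generating the Borel sets, then $B(F)\le v$.*

The main result of the paper is as follows.

**Theorem 2.** *Let $\mathbb P$ be the union of the ambiguity sets of $P_1,\dots,P_M\in\mathbb D$.*

*(i) If $\delta<1/M$, the supremum of the levels supported for $(\mathbb P,\beta,\delta)$, over all rules and all sample sizes, equals $B_0$. For every $\delta$ it lies between $B_0$ and $B_0/(1-\delta)$.*

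*(ii) For every $\epsilon>0$ and $n\ge1$, some rule with $n$ observations supports the level $(1-\Delta_n/\epsilon^2)B_\epsilon$ for $(\mathbb P,\beta,\delta)$.*

*(iii) Let $0\le\epsilon<\sqrt\beta$. If a rule with any number of observations supports $\bar\beta$ for $(\mathbb P^\epsilon,(\sqrt\beta-\epsilon)^2,\delta)$, then $(1-\delta)\bar\beta\le B_\epsilon$. If in addition $\delta<1/M$, then $\bar\beta\le B_\epsilon$.*

*Proof.* We begin with (ii). Let $\mathcal I=\{(j,P):P\in\mathbb P_j\}$. Consider a challenge with $(\gamma,\beta')=(0,\beta)$, and choose $t$ as in Lemma 3. The splits in (6) belong to the sets $\mathbb K_j$. Let $W$ be the total weight of the indices with $d_H(f_j,f)\le\epsilon$. If $W>0$, deleting the other indices and renormalizing gives a feasible point of Problem (10). Since all $s_j$ are nonnegative, in every case

$$\Big\|\sum_jw_js_j\Big\|_\infty\ge WB_\epsilon .$$

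Markov's inequality gives $\mathrm EW\ge1-\Delta_n/\epsilon^2$. Thus (5) holds with the constant $y=(1-\Delta_n/\epsilon^2)B_\epsilon$, and Lemma 2 proves (ii).

For (iii), let the rule use $N$ observations, and take a feasible point of Problem (10). Suppose first that its splits are regular. Apply Lemma 1 to $(f_j,g_j,s_j)$ with $F'=F$. Then $P^{(\nu)}\in\mathbb P_j$ and $\tilde P^{(\nu)}\in\mathbb P^\epsilon$. The triangle inequality in $L^2(A_\nu)$ gives

$$\sqrt{\tilde P^{(\nu)}(A_\nu)}\ \ge\ \sqrt{P^{(\nu)}(A_\nu)}-\epsilon\ \ge\ \sqrt\beta-\epsilon .$$

By (9), the event $\hat Q(A_\nu)<\bar\beta$ has probability at most $\delta$ under sampling from $\tilde P^{(\nu)}$. Weak convergence then yields

$$F^N\Big\{\int s_j\hat q<\bar\beta\Big\}\le\delta .\tag{11}$$

Using (4) and letting $\tau\to0$, we see that (11) also holds without regularity. Hence

$$(1-\delta)\bar\beta\le\sum_jw_j\,\mathrm E_F\int s_j\hat q\le\Big\|\sum_jw_js_j\Big\|_\infty .$$

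If $\delta<1/M$, some sample lies outside all the events in (11). At that sample, $\bar\beta\le\sum_jw_j\int s_j\hat q\le\|\sum_jw_js_j\|_\infty$. Taking the infimum over feasible points proves (iii).

The upper bounds in (i) are the case $\epsilon=0$ of (iii). By (ii), the supremum in (i) is at least $B_\epsilon$ for every $\epsilon>0$. Lemma 4(a), applied to nearly optimal points of Problem (10), shows that $\lim_{\epsilon\downarrow0}B_\epsilon\ge B_0$. This proves (i). □

Parts (ii) and (iii) together give a statement in which Problem (10) no longer appears.

**Corollary 1.** *Let $0<\epsilon<\sqrt\beta$ and $c,\delta_0,\delta\in(0,1)$. Suppose that some rule, with any number of observations, supports $\bar\beta$ for $(\mathbb P^\epsilon,(\sqrt\beta-\epsilon)^2,\delta_0)$. Then for every*

$$n\ \ge\ \frac{2\log(M/\delta)}{c\,\epsilon^2},$$

*some rule with $n$ observations supports $(1-c)(1-\delta_0)\bar\beta$ for $(\mathbb P,\beta,\delta)$.*

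The loss in the level is relative. This matters because rescaled levels can be exponentially small in $1/\beta$, as they are for the KL divergence. If $c$ is fixed and $\epsilon$ is a fixed fraction of $\sqrt\beta$, the required sample size is $O(\beta^{-1}\log(M/\delta))$, however small $\bar\beta$ is.

#### 2.3.1 Necessity of the Sample Size

The next proposition shows that the order of the sample size in Theorem 2(ii) is correct.

**Proposition 1.** *There is an absolute constant $c_0>0$ with the following property. Let $M\ge4$, $0<\epsilon\le1/100$, $\delta\le1/32$ and $\beta=1/8$, and use the band $[0,2]$. Then there are $M$ candidates on $[0,1)$ with $B_\epsilon>1/18$ such that any rule supporting $B_\epsilon/2$ for $(\mathbb P,\beta,\delta)$ needs at least $c_0\epsilon^{-2}\log(M/\delta)$ observations.*

Since $B_0\ge B_\epsilon$ and $\epsilon$ may be arbitrarily small, no sample size independent of the candidates can guarantee even the level $B_0/2$. Some margin is therefore unavoidable in a uniform finite-sample result.

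#### 2.3.2 Choosing the Confidence Level from Data

The decision maker may also compute the level $\hat\beta$ from the sample. We call the pair $(\hat Q,\hat\beta)$ *valid* if (9) holds for $\mathbb C=\mathbb P$ with $\hat\beta$ in place of $\bar\beta$.

**Theorem 3.** *(i) Every valid pair, with any number $N$ of observations, satisfies $F^N\{\hat\beta>B(F)\}\le M\delta$ for all $F\in\mathbb P$.*

*(ii) There are pairs $(\hat Q_n,\hat\beta_n)$, valid at every sample size $n$, such that $\hat\beta_n\to B(F)$ almost surely under every $F\in\mathbb P$.*

Thus $B(F)$ measures the ambiguity that remains at $F$ after any amount of sampling, when $\delta$ is small compared with $1/M$. A single procedure approaches this limit at every $F$. We do not claim a uniform rate in part (ii).

## 3 Ambiguity Set

We now evaluate the formulas of Section 2. Let

$$\bar\beta_0=\min\{t\in[0,1]:\ \Phi_i(\beta,t)+\Phi_i(1-\beta,1-t)\le\eta_i,\ i=1,\dots,m\}.$$

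When positive, this is the rescaled level of Hu, Hong and So for a known nominal distribution.

**Corollary 2.** *We have $\bar\beta_0/M\le B_0\le\bar\beta_0$. If the sets $\mathbb P_j$ are pairwise disjoint, and in particular if $M=1$, then $B_0=\bar\beta_0$.*

*Proof.* The split $(p_1,\beta p_1,\bar\beta_0)$ lies in $\mathbb K_1$, which gives the upper bound.

The pairs $(u,t)$ with $\Phi_i(u,t)+\Phi_i(1-u,1-t)\le\eta_i$ for all $i$ form a convex set containing $(0,0)$. By Jensen's inequality, this set contains $(\int g,\int sp_j)$ for every split in $\mathbb K_j$. Scaling that pair by $\beta/\int g$ shows that $\|s\|_\infty\ge\int sp_j\ge\bar\beta_0$. Some weight $w_j$ is at least $1/M$, which gives the lower bound.

If the sets $\mathbb P_j$ are disjoint, then (3) allows only one positive weight when $\epsilon=0$. □

### 3.1 Band Ambiguity Set

Consider the band $[0,b]$ with $b>1$, for which $\bar\beta_0=\beta/b$. Define

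$$S=\max\Big\{\int\max_{j\in I}p_j:\ \emptyset\ne I\subset\{1,\dots,M\},\ \ b\int\min_{j\in I}p_j\ge1\Big\}.$$

**Corollary 3.** *For the band $[0,b]$, we have $B_0\ge\beta/(bS)$. If $p_i\le Cp_j$ for some constant $C$ and all $i,j$, then $B_0=\beta/(bS)$ for all sufficiently small $\beta$.*

*Proof.* Take a feasible point of Problem (10) with $\epsilon=0$, and let $I$ be the support of $w$. Then $f\le bp_j$ and $g_j\le bs_jp_j$ for $j\in I$. The first inequality shows that $I$ is admissible in the definition of $S$. The second gives

$$\beta\le b\sum_jw_j\int s_jp_j\le bS\,\Big\|\sum_jw_js_j\Big\|_\infty .$$

Conversely, let $I$ attain $S$. Partition $\Xi$ into sets $E_j$, $j\in I$, on which $p_j$ is largest, and put $m_j=P_j(E_j)$ and $w_j=m_j/S$. Let $f$ be proportional to $\min_{j\in I}p_j$, so that $p_j/C\le f\le bp_j$ for $j\in I$. For $m_j>0$, set

$$s_j=\frac{\beta\,1_{E_j}}{bm_j},\qquad g_j=bs_jp_j .$$

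These splits lie in $\mathbb K_j$ as soon as $\beta\le m_j/C$ for all such $j$. The objective equals $\beta/(bS)$. □

We have $S>1$ whenever the bands of two distinct candidates intersect. In that case, under the assumptions of the corollary and for $\delta<1/M$, no fitted nominal distribution supports the level $\beta/b$, whatever the sample size.

The loss can be large. Split $[0,1)$ into $M$ equal intervals $E_j$, and let $p_j=1/b+(1-1/b)M1_{E_j}$. Then, for small $\beta$,

$$B_0=\frac{\beta}{1+(b-1)M}.$$

### 3.2 $\phi$-divergence Constrained Ambiguity Set

**Kullback–Leibler Divergence.** Let $\bar\beta_0(\eta)$ denote $\bar\beta_0$ for the KL divergence with index of ambiguity $\eta$.

**Corollary 4.** *For the KL divergence with index $\eta$, every finite family and every $F\in\mathbb P$ satisfy*

$$B(F)=\bar\beta_0\Big(\eta-\min_j\mathrm{KL}(F\|P_j)\Big),\qquad B_0=\bar\beta_0(\eta).$$

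*Proof.* Let $\mathrm{kl}$ denote the KL divergence between Bernoulli distributions. The chain rule gives

$$D^j_\phi(f,g,s)=\mathrm{KL}(F\|P_j)+\int f\,\mathrm{kl}(g/f\,\|\,s).$$

The argument of Corollary 2, with $F$ as the nominal distribution, shows that every split in $\mathbb K_j$ with density $f$ satisfies $\int sf\ge\bar\beta_0(\eta-\mathrm{KL}(F\|P_j))$. Since $\|\sum_jw_js_j\|_\infty\ge\sum_jw_j\int s_jf$, the stated value is a lower bound for $B(F)$. It is attained by putting all the weight on a nearest candidate, with $g=\beta f$ and $s$ constant. Taking $F=P_1$ gives the value of $B_0$. □

In the limit, therefore, fitting the nominal distribution costs nothing under KL ambiguity. The data reduce the index of ambiguity by exactly the divergence of the truth from the nearest candidate. If the truth is itself a candidate, they do not reduce it at all.

**Variation Distance.** The factor $\kappa^*$ of Section 2.2 can be strictly below the worst-case factor 2.

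**Corollary 5.** *If $M\ge2$ and the sets $\{p_j>0\}$ are pairwise disjoint, then $\kappa^*=3/2$.*

*Proof.* Take $w_1=w_2=1/2$, $f=g_1=g_2=(p_1+p_2)/2$ and $s_j=\frac12 1_{\{p_j>0\}}$. Then (7) gives $V(\kappa)\ge3/4-\kappa/2$, so $\kappa^*\ge3/2$.

Conversely, take any feasible point of (7) and let $m_j=F\{p_j>0\}$. At most two of the $m_j$ exceed $1/3$, and the reciprocals of any two sum to at least 4. Hence some probability vector $u$ satisfies $u_jm_j\ge(3m_j-1)/2$ for all $j$.

Write $D=D_V^j(f,g_j,s_j)$ and $\sigma_j=\int s_jp_j$. Then $D\ge1-m_j$ and $\int g_j\le\min\{1,D+\sigma_j\}$. It follows that

$$\int g_j-u_j\sigma_j-\tfrac32D\ \le\ 1-u_j(1-D)-\tfrac32D\ \le\ 1-u_jm_j-\tfrac32(1-m_j)\ \le\ 0 .$$

Integrating against the density $\sum_ju_jp_j$ gives $\|\sum_jw_js_j\|_\infty\ge\sum_jw_ju_j\sigma_j$. Thus $V(3/2)=0$. □

## 4 Conclusions

We have studied the reduction of ambiguous probabilistic programs to pure ones when the distribution is continuous and the nominal distribution must be learned. For each finite family of candidates and error probability below $1/M$, Problem (10) gives the best level that data can support for all loss functions. A sample of size logarithmic in the number of candidates attains nearly any level that larger samples attain with a margin. The form of the ambiguity set matters: in the limit, learning leaves the KL level intact but can lower the band level by a factor of order $M$.

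Our rules are not constructive, and Problem (10) is infinite-dimensional. We do not know whether the dependence on $c$ in Corollary 1 is optimal. Nor do we prove the limit theorem for kernel estimators that Hu, Hong and So proposed as a route to the continuous case. Finally, our impossibility results concern safety for all loss functions at once, and a fixed loss function with special structure may allow a higher level.

## A Appendix

### A.1 Proof of Lemma 1

Suppose that $\tau\le s\le1-\tau$ with $\tau>0$. Let $u=g/f$, with $u=0$ where $f=0$. Fix a dense sequence in $L^1(\Xi)$. By (L), we can choose $A_\nu$ so that $\int_{A_\nu}v=\int sv$ for each of the following integrable functions $v$:

- the first $\nu$ members of the dense sequence;
- $\rho u/s$ and $\rho(1-u)/(1-s)$, for $\rho=f$, $\rho=f'$ and $\rho=(\sqrt f-\sqrt{f'})^2$;
- $\Phi(g,sp_j)/s$ and $\Phi(f-g,(1-s)p_j)/(1-s)$, for each given $\phi$.

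Define

$$L_\nu=\frac us\,1_{A_\nu}+\frac{1-u}{1-s}\,1_{\Xi\setminus A_\nu},\qquad p^{(\nu)}=fL_\nu,\qquad\tilde p^{(\nu)}=f'L_\nu .$$

The second group of functions gives $\int\rho L_\nu=\int\rho$ for the three choices of $\rho$, and also $P^{(\nu)}(A_\nu)=\int g$. Hence $p^{(\nu)}$ and $\tilde p^{(\nu)}$ are densities at the required Hellinger distance. The third group, together with the homogeneity of $\Phi$, gives the required divergences.

The first group shows that $1_{A_\nu}\to s$ in the weak-star topology of $L^\infty(\Xi)$. Consequently $L_\nu\to1$ in that topology, and $\hat Q(A_\nu)\to\int s\hat q$ for every sample. Let $N$ be the sample size. We have $0\le L_\nu\le1/\tau$, and products of integrable functions span a dense subspace of $L^1(\Xi^N)$. Therefore $L_\nu^{\otimes N}\to1$ in the weak-star topology of $L^\infty(\Xi^N)$.

For a bounded continuous function $\psi$, the expectation of $\psi(\hat Q(A_\nu),\hat\beta)$ under sampling from $\tilde P^{(\nu)}$ is

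$$\int\psi\big(\hat Q(A_\nu),\hat\beta\big)\,L_\nu^{\otimes N}\,(f')^{\otimes N}.$$

By dominated convergence, replacing $\hat Q(A_\nu)$ with $\int s\hat q$ changes this integral by $o(1)$. Weak-star convergence then allows us to replace $L_\nu^{\otimes N}$ with 1. □

### A.2 Proof of Lemma 2

We use two published results.

- If a real function on $\mathcal X\times\mathcal Y$ is convex and lower semicontinuous on the compact convex set $\mathcal X$, and concave on the convex set $\mathcal Y$, then $\min_{\mathcal X}\sup_{\mathcal Y}=\sup_{\mathcal Y}\min_{\mathcal X}$ (Fan 1953).
- Let $\mathcal Q$ be a convex set of nonnegative random variables that is closed and bounded in probability. Every family of closed convex subsets of $\mathcal Q$ with the finite intersection property has a common point (Žitković 2010).

Fix a bounded, strictly positive density $e$ on $\Xi$, and equip $\Xi^{n+1}$ with the probability density $e^{\otimes(n+1)}$. Let $\mathcal Q$ consist of the measurable functions $q\ge0$ with $\int q(z,\xi)\,d\xi\le1$ for almost every $z$. This set is convex and bounded in probability, and it is closed by Fatou's lemma. We define $U(P,q)$ for subprobability densities by the same formula as before.

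*Step 1: finitely many constraints.* Fix finitely many triples $(j_\theta,P_\theta,R_\theta)$ that are allowed in a challenge, and let $\pi$ denote the law of $\theta$. As $\pi$ and the tests vary, the collections $(\pi_\theta,\pi_\theta\alpha_\theta)_\theta$ form a convex set. It is bounded and weak-star closed, hence weak-star compact. The payoff

$$\mathrm E\Big[\int\alpha\big(q(Z,\cdot)-\gamma p\big)-y(J,P_\theta)\Big]$$

is linear and weak-star continuous on this set, and it is affine in $q\in\mathcal Q$.

Given a challenge, take $q(Z,\cdot)$ to be the density proportional to $e\cdot\exp(\ell\,\mathrm E[\alpha\mid Z])$. As $\ell\to\infty$, we have $\mathrm E\int\alpha\,q(Z,\cdot)\to \mathrm E\|\mathrm E[\alpha\mid Z]\|_\infty$. By (5), the supremum of the payoff over $q$ is nonnegative.

By the minimax theorem, for each $\tau>0$ a single $q$ has payoff at least $-\tau$ against all these challenges. Let $\pi$ be a point mass, and let $\alpha$ be the Neyman–Pearson test attaining $U$, which can be chosen jointly measurable. We obtain

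$$\mathrm E_{R_\theta}U\big(P_\theta,q(Z,\cdot)\big)\ge y(j_\theta,P_\theta)-\tau\tag{12}$$

for each of the finitely many triples.

*Step 2: all constraints.* For each allowed triple and each $\tau>0$, inequality (12) defines a subset of $\mathcal Q$. These subsets are convex because $U$ is concave in $q$. By Step 1, they have the finite intersection property.

They are also closed. In the case of the PM, $U(P,q)=-\int(p-q)^+$. In the case of the CCP, the Neyman–Pearson lemma gives

$$U(P,q)=\max_{0\le\lambda\le1/(1-\beta)}\Big\{\lambda\beta-\int(\lambda p-q)^+\Big\},$$

where larger $\lambda$ can be ignored because $\int(\lambda p-q)^+\ge\lambda-1$. The expression in braces is Lipschitz in $\lambda$, uniformly in $q$. In both cases, dominated convergence therefore shows that $U$ is continuous under almost everywhere convergence of $q$. Since $|U|\le1$, closedness follows by passing to an almost everywhere convergent subsequence.

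Hence some $q\in\mathcal Q$ satisfies (12) with $\tau=0$ for every allowed triple. Adding $(1-\int q(z,\cdot))e$ to $q(z,\cdot)$ gives a rule $\hat Q$ and does not decrease $U$.

*Step 3: the probability bound.* Suppose that $(j,P)\in\mathcal I$ and that the event $G=\{U(P,\hat Q)<y(j,P)\}$ has $P^n(G)\ge\delta$. The law $R=P^n(\cdot\mid G)$ satisfies

$$\mathrm{KL}(R\|P^n)=\log\frac1{P^n(G)}\le\log\frac1\delta .$$

Thus $(j,P,R)$ is allowed, and yet $\mathrm E_RU(P,\hat Q)<y(j,P)$. This contradicts Step 2. □

### A.3 Proof of Lemma 4

Passing to a subsequence, we may assume that the vectors $w^\nu$ have the same support and converge to some $w$. Replacing $w^\nu$ by $w$ changes the objective by $o(1)$.

By the theorem of Komlós (1967), an $L^1$-bounded sequence has a subsequence along which, and along all of whose further subsequences, the Cesàro means converge almost everywhere to one integrable limit. We apply it to $f_j^\nu/e$, $g_j^\nu/e$ and $s_j^\nu$ under the density $e$ of Section A.2. Cesàro means remain in $\mathbb K_j$, preserve the hypotheses of (a) and (b), and do not increase the limiting objective. We may therefore assume that

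$$(f_j^\nu,g_j^\nu,s_j^\nu)\to(f_j^\circ,g_j^\circ,s_j)\ \text{ almost everywhere},\qquad\Big\|\sum_jw_js_j\Big\|_\infty\le v .$$

The limit may have lost mass $\ell=1-\int f_j^\circ\ge0$. We claim that, for every density $f\ge f_j^\circ$,

$$(f,\ g_j^\circ+f-f_j^\circ,\ s_j)\in\mathbb K_j .\tag{13}$$

Fatou's lemma gives $\int(f_j^\circ-g_j^\circ)\le1-\beta$, so the second component has integral at least $\beta$. Next, fix $i$ and a real number $t<\phi_i'(\infty)$. There is a constant $C$ with $\Phi_i(u,u')\ge tu-Cu'$ for all $u,u'\ge0$. Hence the integrand of $D^j_{\phi_i}(f_j^\nu,g_j^\nu,s_j^\nu)$ becomes nonnegative when we add $Cp_j-tf_j^\nu$. Fatou's lemma and the lower semicontinuity of $\Phi_i$ give

$$D^j_{\phi_i}(f_j^\circ,g_j^\circ,s_j)+t\ell\le\eta_i .$$

We let $t$ increase to $\phi_i'(\infty)$. By subadditivity, adding $f-f_j^\circ$ to the first two components raises the divergence by at most $\ell\phi_i'(\infty)$. This proves (13).

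In case (a), the limits $f_j^\circ$ coincide, and we take any density $f$ that dominates them. In case (b), Fatou's lemma gives $\int_Ef_j^\circ\le F(E)$ on the generating algebra, and hence on all Borel sets. So the density of $F$ dominates every $f_j^\circ$. In both cases, (13) gives a feasible point with objective at most $v$. □

### A.4 Proof of Proposition 1

Let $\tau=9\epsilon$. Split $[0,1/2)$ into four equal intervals $E_1,\dots,E_4$. Divide the indices into four groups, each of size at least $\lfloor M/4\rfloor$. Let $\chi_1,\dots,\chi_M$ be distinct Rademacher functions rescaled to $[1/2,1)$ and set to zero elsewhere. For $j$ in group $l$, put

$$r_j=1+\tau\chi_j,\qquad p_j=\tfrac12r_j+4\cdot1_{E_l}.$$

If $i$ and $j$ are in different groups, then $\int\min\{2p_i,2p_j\}=1-\tau/4$. Hence members of $\mathbb P_i$ and $\mathbb P_j$ are at Hellinger distance at least $\tau/4>2\epsilon$. A feasible point of Problem (10) therefore uses only one group $l$. Its candidates are bounded by $(1+\tau)q$, where $q=\frac12+4\cdot1_{E_l}$ is a density. It follows that $\beta\le2(1+\tau)\int s_jq$, and so

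$$B_\epsilon\ge\frac1{16(1+\tau)}>\frac1{18}.$$

Now suppose that a rule with $n$ observations supports $B_\epsilon/2>1/36$. Let $G_l=\{\hat Q(E_l)\le1/4\}$. For $j$ in group $l$, the split $(r_j,1_{E_l},\frac19 1_{E_l})$ lies in $\mathbb K_j$. Inequality (11), in the case without a margin, gives $R_j^n(G_l)\le\delta$.

At least one of the events $G_l$ always occurs. Hence some $G_l$ has probability at least $1/4$ under the uniform distribution on $[0,1)^n$. Let $M'$ be the size of that group. The average of the laws $R_j^n$ over the group gives $G_l$ probability at most $1/32$. Its $\chi^2$-divergence from the uniform distribution is therefore at least $4(1/4-1/32)^2>1/6$. By orthogonality of the $\chi_j$, this divergence equals $((1+\tau^2/2)^n-1)/M'$. Thus

$$n\tau^2/2\ge\log\big(1+\lfloor M/4\rfloor/6\big).$$

For a single $j$ in the same group, the Cauchy–Schwarz inequality gives

$$\frac1{16}\le R_j^n(G_l)\Big(\int\frac1{r_j}\Big)^n\le\delta(1-\tau^2)^{-n}.$$

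Hence $2n\tau^2\ge\log(1/(16\delta))\ge\frac15\log(1/\delta)$. The two lower bounds on $n$ prove the proposition. □

### A.5 Proof of Theorem 3

(i) Take a feasible point of the problem defining $B(F)$. Lemma 1 includes the statistic $\hat\beta$, so the proof of (11) gives $F^N\{\int s_j\hat q<\hat\beta\}\le\delta$ for each $j$. Outside the union of these events, $\hat\beta\le\|\sum_jw_js_j\|_\infty$. We let the objective decrease to $B(F)$.

(ii) Choose increasing finite partitions $\Pi_n$ that generate the Borel sets, with at most $\sqrt n$ cells in $\Pi_n$. Let $\mathbb C_n$ be the convex set of densities whose probabilities differ from the empirical ones, on every union of cells of $\Pi_n$, by at most

$$\tau_n=\sqrt{\frac{\sqrt n+\log(2n^2/\delta)}{2n}} .$$

By Hoeffding's inequality and a union bound, $\mathbb C_n$ contains the true distribution with probability at least $1-\delta/n^2$.

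Let $\hat\beta_n$ be the infimum of $\|\sum_jw_js_j\|_\infty$ over probability vectors $w$ and splits $(f_j,g_j,s_j)\in\mathbb K_j$ with $f_j\in\mathbb C_n$. If there are no such splits, put $\hat\beta_n=0$ and $\hat Q_n=P_1$.

Otherwise, fix $\mathbb C_n$ and apply Lemma 2 with no observations to $\mathcal I=\{(j,P):P\in\mathbb P_j\cap\mathbb C_n\}$. For any challenge, the split $\mathrm E[(p,\alpha p,\alpha)\mid J=j]$ lies in $\mathbb K_j$, and its density lies in $\mathbb C_n$. So (5) holds with $y=\hat\beta_n$. We obtain a density $\hat Q_n$ with

$$T_\beta(P,\hat Q_n)\ge\hat\beta_n\qquad\text{for all }P\in\mathbb P\cap\mathbb C_n .$$

Since $\mathbb C_n$ takes finitely many values, the pair $(\hat Q_n,\hat\beta_n)$ is measurable. It is valid because $\mathbb C_n$ contains the true distribution with probability at least $1-\delta$.

Under $F\in\mathbb P$, the Borel–Cantelli lemma shows that almost surely $F\in\mathbb C_n$ for all large $n$. For those $n$ we have $\hat\beta_n\le B(F)$. Moreover, every member of $\mathbb C_n$ is then within $2\tau_n$ of $F$ on unions of cells of $\Pi_n$. Lemma 4(b), applied to nearly optimal points along a subsequence, gives $\liminf_n\hat\beta_n\ge B(F)$. □
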